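# A Note on the Undecidability of Max-Flow Min-Cut Inequalities

Claude

*Autonomous unpublished manuscript*

*Summary*—This note concerns networks of two-directional branches in which many pairs of terminals are served at once. For such networks the achievability half of a max-flow min-cut theorem often takes the form of an inequality: a weighted sum of the rates can be made at least as large as a given nonnegative combination of minimum cut values. We prove that, for a certain fixed and large number of terminals, no algorithm can decide which of these inequalities hold in every network. It follows that there is no computable bound on the size of a network needed to reproduce the minimum cuts and one weighted maximum flow of another. It also follows that Lipschitz extension from $\ell_\infty$ to $\ell_1$ is undecidable in certain fixed dimensions.

LET $G$ be a finite network whose branches are two-directional and have capacities $c\ge0$, and let $T$ be a set of $k$ of its nodes, the *terminals*. For $S\subseteq T$, write $C(S)$ for the least value of a cut-set separating $S$ from the other terminals, with $C(\emptyset)=C(T)=0$.

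Suppose that each unit carried between terminals $a$ and $b$ earns a *price* $d(a,b)\ge0$. Traffic may be divided among any paths, provided that the total on each branch is within its capacity. Write $F(d)$ for the greatest possible earnings. By a *max-flow min-cut inequality* we mean a statement

$$F(d)\ \ge\ \sum_{S\subseteq T}a_S\,C(S),\qquad a_S\ge0. \tag{1}$$

It is *valid* if it holds in every network with terminal set $T$. In any one network, both sides can be computed by linear programming.

**Theorem:** There are an integer $k$ and fixed rational coefficients $a_S\ge0$ such that no algorithm decides, given rational prices $d$, whether (1) is valid. More precisely, from a Turing machine and its input one can compute a rational metric $d$ on $T$ with the following properties.

1) If the machine halts, (1) fails in a network with unit capacities whose nonterminal nodes have degree at most four.
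2) If the machine does not halt, (1) is valid.

Several classical theorems supply valid instances of (1). The two-terminal case is the achievability half of the theorem of Elias, Feinstein and Shannon and of Ford and Fulkerson.¹ Hu's two-commodity method gives the case in which $d(a,b)$ counts how many of two given sets separate $a$ from $b$.² Lovász and Cherkassky showed that unit prices earn $\frac12\sum_tC(\{t\})$, and Karzanov and Lomonosov treated families of sets no three of which cross pairwise.³ The theorem shows that no effective rule can complete this list.

Linear inequalities among minimum cuts alone are decidable, because every network has a cut-equivalent one of size bounded in terms of $k$.⁴ The closest earlier result is that of Krauthgamer and Mosenzon, who showed that no such bound exists when the whole region of simultaneous rates must be preserved.⁵ Karzanov and Hirai determined when the dual of the flow problem requires unbounded denominators.⁶ Itai encoded linear equations in two-commodity flows,⁷ whereas we encode them in the dual lengths. Undecidability is known for network coding and for inequalities among graph densities.⁸ The present problem involves only routing.

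Two standard facts will be used. Call an assignment of lengths $\ell\ge0$ to the branches *admissible* if the resulting distance $\delta$ satisfies $\delta(a,b)\ge d(a,b)$ for all terminals. Its *volume* is $W=\sum c\ell$. The first fact is that, by linear programming duality, $F(d)$ is the least admissible volume.

For the second, take a function $\varphi$ on $T$ and a single flow $g$, conserved at the nonterminal nodes, with net input $b(t)$ at terminal $t$. Its *$\varphi$-yield* is $\sum_t\varphi(t)b(t)$. The greatest yield is

$$E(\varphi)=\int C(\{\varphi>\theta\})\,d\theta .$$

Indeed, the yield equals $\int b(\{\varphi>\theta\})\,d\theta$, which gives one inequality. The dual problem minimizes $\sum c\,|\Delta\varphi|$ over extensions of $\varphi$ to all nodes, and slicing an extension into level sets gives the other.

Now, as Hu observed, two flows satisfy $|g|+|g'|\le c$ exactly when $g+g'$ and $g-g'$ are each within capacity. The greatest sum of the $\varphi$-yield of $g$ and the $\psi$-yield of $g'$ is therefore

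$$E(\varphi,\psi)=\tfrac12E(\varphi+\psi)+\tfrac12E(\varphi-\psi). \tag{2}$$

This is a nonnegative combination of the values $C(S)$.

The right side of our inequality will be an average of $m$ expressions (2). Near equality, $m$ different flow patterns must all saturate the same branches. Distances to the terminals then behave like the $m$ registers of a simple machine, which we describe first.

There is a fixed finite list of pairs of words for which the following problem is as hard as the halting problem: given an initial pair, can pairs from the list be appended to it so that its two words become equal? This is the usual reduction to the modified Post correspondence problem, applied to a universal Turing machine.⁹

Read the two words as integers $n_1,n_2$ written with nonzero digits. Appending the $i$th pair multiplies the vector $(1,n_1,n_2,n_1^2,n_1n_2,n_2^2)$ by an integer matrix $M_i$. The words are equal exactly when $1-(n_1-n_2)^2>0$, a device familiar from the theory of probabilistic automata.¹⁰ We thus have fixed matrices $M_i$, a fixed vector $\beta$, and a computable vector $\alpha$ such that the Turing machine halts if and only if

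$$\beta\cdot M\alpha>0\quad\text{for some finite product $M$ of the }M_i. \tag{3}$$

The empty product is allowed. Positive rational rescaling does not affect (3). We may therefore assume, in the maximum norm, that $\|M_i\|\le\frac12$, $|\beta\cdot z|\le\|z\|$ and $\|\alpha\|\le s$. Here $s\le1$ is a small positive rational, to be fixed below independently of the Turing machine.

Our machine has real registers $y=(y_0,\dots,y_{m-1})$ and two instructions.

1) SHIFT$(p,q)$ adds one arbitrarily chosen real number to both $y_p$ and $y_q$.
2) TEST$(i,j,\tau)$ changes nothing, and may be passed only if $y_i-y_j=\tau$.

A *program* is a finite sequence of instructions. The *data* of $y$ are the seven differences $y_1-y_0,\dots,y_7-y_0$, written $(z,h)$ with $z\in\mathbb R^6$. We need the following operations on data.

| Operation | Image of $(z,h)$ |
|---|---|
| MULTIPLY$_i$ | $(M_iz,\ h)$ |
| LOAD | $(\alpha,\ h)$ |
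| COLLECT | $(0,\ h+\beta\cdot z)$ |
| SPEND | $(z,\ h-s)$ |
| IDLE | $(z,\ h)$ |

**Lemma 1:** For a suitable fixed $m$, each operation has a program which can lead from $y$ to $y'$ exactly when $y_0'=y_0$ and the data of $y'$ are the image of the data of $y$. This holds for all real $\alpha$ and $s$. The programs depend on $\alpha$ and $s$ only through their constants $\tau$, each of which is $0$, $-s$, or a coordinate of $\alpha$. In each program, every register occurs in a positive even number of SHIFTs.

*Proof:* Reserve scratch registers $p,q,r$. Shifting the three pairs $(j,p),(j,q),(p,q)$ gives $y_j,y_p,y_q$ arbitrary values. Call this *guessing* $j$. The sequence

guess $r$; TEST$(p,i,0)$; TEST$(q,0,0)$; SHIFT$(p,q)$; TEST$(q,j,0)$; TEST$(p,n,0)$

can be completed exactly when $y_n-y_0=(y_i-y_0)+(y_j-y_0)$. By guessing partial sums in spare registers, we can thus check any homogeneous rational linear equation among the differences $y_j-y_0$. A constant is introduced by guessing $j$ and applying TEST$(j,0,\tau)$, and a register is copied in the same way.

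Guess the new data in spare registers, check the required equations, and copy the result into place. Then copy $y_0$ out and back, and guess every register numbered above 7. Finally, write each SHIFT twice. ∎

We next lay these programs out on a fixed graph $H$, which depends on a large integer $N$. Its edges, called *links*, all have length $L=1000$. Distance in $H$ is written $\rho$.

The *main line* of $H$ has two special vertices, the *split* and the *merge*. A path called the *trunk* runs from the merge to the split, with one inner vertex for each instruction of IDLE. For each other operation, an *arm* runs from the split to the merge. It carries, in the same manner, the program of that operation followed by $N$ copies of IDLE.

Add a disjoint mirror copy of the main line. At every SHIFT vertex of either copy attach a leaf. Join each SHIFT vertex to its mirror image by a path, its *connector*, having $4N$ inner vertices of types $1,2,2,1,\ 1,2,2,1,\dots$. At each of these attach two leaves, a *near* leaf associated with the side of the main line and a *far* leaf associated with the side of the mirror. The leaves of $H$ form the terminal set $T$.

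At a SHIFT vertex, denote by $I$ and $O$ the incoming and outgoing links, by $Y$ the link to the leaf, and by $J$ the link into the connector. For each register $j$ we define *mode $j$* by pairing links as follows, with the same rules in the mirror.

| Vertex | Mode | Links paired |
|---|---|---|
| TEST, split, merge | every mode | each incoming with each outgoing |
| SHIFT$(p,q)$ | $p$ | $I$ with $Y$, $J$ with $O$ |
| SHIFT$(p,q)$ | $q$ | $I$ with $J$, $Y$ with $O$ |
| SHIFT$(p,q)$ | any other | $I$ with $O$, $Y$ with $J$ |

On the connector of SHIFT$(p,q)$, modes $p$ and $q$ *turn* at the vertices of type 1, and the other modes turn at those of type 2. Where a mode turns, each of the two connector links is paired with the leaf link of its own side. Where it does not, the connector links are paired with each other, and so are the leaf links.

A *route* of mode $j$ is a walk from leaf to leaf that follows these pairings. No route traverses a whole program, since each program shifts each register. Hence there is a bound $R$, independent of $N$, on the number of links in a route and in the trunk, and no route meets both the split and the merge.

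Every cycle of $H$ contains a whole arm or a whole connector. Fix $N>16R$. Every ball of radius $4RL$ is then a tree whose distances agree with $\rho$. In particular, routes are unique shortest paths.

Give every link a direction, using the forward direction on the main line. The routes of mode $j$ through a link $e$ join all the terminals of a set $A_j(e)$, behind $e$, to all those of a set $B_j(e)$, ahead of it.

The prices are now defined.

1) If $a,b$ are the ends of a route, $d(a,b)=\rho(a,b)$.
2) If $e$ enters a vertex TEST$(i,j,\tau)$ of the main line, $d=\rho+\tau$ on $A_i(e)\times B_j(e)$ and $d=\rho-\tau$ on $A_j(e)\times B_i(e)$. The mirror is not used in this rule.
3) For all remaining pairs of distinct terminals, $d=\rho-1$.

If a pair receives several prices, take the largest. Since $|d-\rho|\le1$ and every terminal is a leaf, $d$ is a metric. The Turing machine enters only through rule 2).

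The next lemma expresses each mode by just two flows, so that (2) applies.

**Lemma 2:** The routes of mode $j$ can be colored red and blue, and a rational function $\varphi_j$ on $T$ can be chosen, so that $|\varphi_j(a)-\varphi_j(b)|=\rho(a,b)$ for the ends of a red route, while $|\varphi_j(a)-\varphi_j(b)|\le\rho(a,b)-2$ for all other distinct $a,b$. There is likewise a function $\psi_j$ for the blue routes.

*Proof:* Color the links so that paired links agree, and the two pairs at each SHIFT or connector vertex differ. Begin with red at the split and merge, and color the mirror in the same way. This is consistent because the color changes an even number of times along the trunk, along each arm, and along each connector.

The red links form disjoint trees. Each is a single route, or a family of routes branching at a split or merge. We define $\varphi_j$ on all vertices of $H$. On each red tree it is to change by $L$ per link, monotonely along the routes, with a sign that we may choose. On each blue link it is to change by at most $L/2$.

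Make any such choice on the trunk. The total change needed along an arm is then at most $RL$ in magnitude. The signs of the first and last red pieces of the arm are already fixed. Choose the other signs one at a time, each opposing the running total, so that the total red change is at most $2RL$ in magnitude. The arm has at least $N$ blue links, which suffice to make up the difference.

Copy these values to the mirror. Treat each connector as we treated an arm, the required total change being zero, and then extend to the leaves.

A shortest path between terminals that is not a red route either uses a blue link or both rises and falls. In either case $\varphi_j$ changes by at most its length less $L/2$. Exchanging the colors gives $\psi_j$. ∎

Choose a route of mode 0 that uses a link $e^*$ of the SPEND arm and meets neither the split nor the merge. Exchanging the names of the colors if necessary, suppose it is red. Let $t^*$ be its end with the higher value of $\varphi_0$, and obtain $\varphi^*$ from $\varphi_0$ by adding a small rational $\kappa>0$ at $t^*$. The inequality of the theorem is

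$$mF(d)\ \ge\ E(\varphi^*,\psi_0)+\sum_{j=1}^{m-1}E(\varphi_j,\psi_j). \tag{4}$$

By (2), it has the form (1).

We take first the easier assertion, that (4) fails when (3) holds. Let $r=\beta\cdot M\alpha$ be positive, so that $0<r\le s$. Starting from zero data, perform LOAD, the multiplications making up $M$, and COLLECT. Repeat this, performing SPEND whenever $h\ge s$. Since $r/s$ is rational, the data eventually return to zero, after at least one SPEND. They never exceed $2s$ in magnitude.

Keep the other registers at zero between programs. The register values within a program can be chosen to depend linearly on its initial data, $\alpha$ and $s$. All values are then $O(s)$, with a constant independent of $\alpha$ and of the length of the computation.

This computation is a closed walk on the main line. Unroll it into a cycle, with a new node for each visit to a vertex. Add a mirror cycle, connectors and leaves as in $H$. Then identify all copies of each leaf with the corresponding terminal. With unit capacities, this is the network $G$. In each mode, the copies of the routes use every branch of $G$ exactly once.

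We give each branch the length $L$ plus a small *stretch*. To a copy of SHIFT$(p,q)$, with registers $y$ before and $y'$ after, assign the number

$$\lambda=-\tfrac12(y_p+y_q')=-\tfrac12(y_q+y_p').$$

Assign $\lambda=0$ to the other nodes of the main cycle. The stretches are as follows.

1) A branch of the main cycle, from a node with number $\lambda$ to one with number $\lambda'$, has stretch $\lambda'-\lambda$.
2) At a copy of SHIFT$(p,q)$, the branch $Y$ has stretch $-(y_p+\lambda)=y_q'+\lambda$.
3) On its connector, the near leaf branches have stretch $-(y_q+\lambda)=y_p'+\lambda$ at type 1, and $y_p+\lambda$ at type 2. The connector path has no stretch.
4) Far leaf branches and mirror branches have stretches opposite to those of their counterparts.

Follow a route of mode $j$ along the main cycle, where $y_j$ is constant. Its total stretch from its start to a node numbered $\lambda$ is $y_j+\lambda$, and from that node to its end is $-(y_j+\lambda)$. Its total stretch is thus zero. The same holds in the mirror, and on every other route the two leaf stretches cancel. A path which begins along mode $i$, passes TEST$(i,j,\tau)$, and ends along mode $j$ has stretch $y_i-y_j=\tau$. With $i$ and $j$ exchanged it has stretch $-\tau$.

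Fix $s$ so small that no stretch exceeds $1/(n+1)$ in magnitude, where $n$ is the number of links of $H$. A path between terminals $a,b$ of $G$ projects to a walk in $H$. If this walk is not shortest, the path has length at least $\rho(a,b)+L-1$. If it is shortest, the path has length at least $\rho(a,b)-1$, and for the pairs in price rules 1) and 2) it has exactly the length prescribed. The lengths are therefore admissible.

Let $W$ be their volume. In mode $j$, send one unit along each copy of a route, in the direction of decreasing $\varphi_j$ for red routes and decreasing $\psi_j$ for blue ones. The total yield is $W$. In mode 0, replacing $\varphi_0$ by $\varphi^*$ adds at least $\kappa$. The right side of (4) thus exceeds $mW\ge mF(d)$, for every $\kappa>0$.

We turn to the harder assertion. Suppose that (3) is false, and let $G$ be any network, with admissible lengths of volume $W$. We must show that the right side of (4) is at most $mW$.

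By continuity we may take the lengths positive. By adding long branches of zero capacity we may take $G$ connected. Regard each branch as a line segment of its assigned length. From here on, the constants in $O(\cdot)$ depend only on the fixed construction, and not on $\alpha$, $\kappa$ or $G$.

For each mode choose two flows attaining its term in (4). Decompose them into simple paths between terminals, ignoring cycles, and let $w(P)$ be the amount on the path $P$. The *excess* $\varepsilon(P)$ is the length of $P$ less its drop in $\varphi_j$ or $\psi_j$, according to the flow to which it belongs. We use $\varphi_0$ here, not $\varphi^*$. By Lemma 2, every excess is nonnegative. A path with $\varepsilon(P)<1$ joins the ends $a,b$ of a route of its mode and has length $\rho(a,b)+\varepsilon(P)$.

Define the *waste* $\omega$ as $mW$ less the sum of all the yields, again computed with $\varphi_0$. It is the sum, over the modes, of the unused volume and of $\sum w(P)\varepsilon(P)$. If $b^*$ is the net input at $t^*$ of the first flow of mode 0, the right side of (4) equals

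$$mW-\omega+\kappa b^*. \tag{5}$$

It is enough, therefore, to prove that $b^*\le O(\omega)$.

Discard the paths with excess at least 1. Their total amount is at most $\omega$, and each has length $O(\varepsilon(P))$. If $f_j$ denotes the load of the remaining paths of mode $j$, then

$$\sum_Pw(P)\varepsilon(P)\le\omega,\qquad\int_G(c-f_j)=O(\omega). \tag{6}$$

We first locate these paths relative to $H$. For a point $x$ on $P$, let $\pi_P(x)$ be the point of its route at the same distance from the start, stopping at the end of the route if necessary. For either end $a$ we have $\delta(a,x)\le\rho(a,\pi_P(x))+1$. If $x$ also lies on $P'$, then any ends $a$ of $P$ and $a'$ of $P'$ satisfy

$$\rho(a,a')\le\rho(a,\pi_P(x))+\rho(a',\pi_{P'}(x))+3 .$$

The two routes therefore lie in a ball of radius $4RL$, which is a tree. In this tree choose $a$ and $a'$ so that the path between them passes through $\pi_P(x)$ and then $\pi_{P'}(x)$. It follows that these two points are at most 3 apart.

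On each used branch select one path $P$ and put $\pi=\pi_P$. At a node, any path through it may be used. Say that $x$ lies *over* the link $e$ if $\pi(x)$ is within $L/3$ of the midpoint $\bar e$ of $e$. In that case let $\sigma(x)$ be the signed distance from $\bar e$ to $\pi(x)$. Every path through such a point has $e$ on its route.

Each mode measures position along $e$ by the two functions

$$y_j^e(x)=\min_{a\in A_j(e)}\big[\delta(a,x)-\rho(a,\bar e)\big],\qquad
\tilde y_j^e(x)=\max_{b\in B_j(e)}\big[\rho(b,\bar e)-\delta(b,x)\big].$$

Both are 1-Lipschitz, and $\tilde y_j^e\le y_j^e$ by price rule 1). Take a path $P$ of mode $j$ through $e$, read in the direction of $e$. If $x$ precedes or equals $x'$ on $P$, then

$$\text{length of $P$ from $x$ to $x'$}\ \le\ \tilde y_j^e(x')-y_j^e(x)+\varepsilon(P). \tag{7}$$

At any point over $e$, the triangle inequality with the ends of the selected path gives $y_j^e\ge\sigma-2$ and $\tilde y_j^e\le\sigma+2$. If the point lies on a path of mode $j$, then also $y_j^e\le\sigma+4$ and $\tilde y_j^e\ge\sigma-4$.

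We now divide $G$ at cut-sets which every mode nearly saturates. This is the counterpart, for several simultaneous patterns, of the division at a minimum cut-set in the proof of Elias, Feinstein and Shannon.

**Lemma 3:** After paths of total amount $O(\omega)$ are set aside, one can choose for each link $e$ a finite measure $\mu_e$ on points over $e$, and a crossing point $x_e(P)$ in its support for each remaining path through $e$. For every mode $j$ and every function $g$ that is $O(1)$ on this support,

$$\sum_{P\text{ of mode }j\text{ through }e}w(P)\,g(x_e(P))=\int g\,d\mu_e+O(\omega). \tag{8}$$

On the support all the $y_j^e$ and $\tilde y_j^e$ lie in $[-20,20]$, and

$$\int(y_j^e-\tilde y_j^e)\,d\mu_e=O(\omega). \tag{9}$$

*Proof:* Put $\zeta=\min(y_0^e,\ 6+\min_jy_j^e)$. At points over $e$, this 1-Lipschitz function lies between $\sigma-2$ and $\sigma+10$, and on paths of mode 0 it equals $y_0^e$. For $0<\theta<1$, let $Z_\theta$ be the set of points over $e$ where $\zeta=\theta$. For almost every $\theta$ it is finite and contains no node. Every path through $e$ meets it, and no other path does.

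Let $Q_j$ be the total amount on paths of mode $j$ through $e$. By (7), such a path of mode 0 spends length at most $1+\varepsilon(P)$ over $e$ with $0<\zeta<1$. Averaging over $\theta$ and using (6), we find one set $Z=Z_\theta$ for which the nonnegative quantities

$$\sum_Zf_0-Q_0\qquad\text{and}\qquad\sum_Z(c-f_j)\quad(0\le j<m)$$

are all $O(\omega)$. Thus

$$Q_j\le\sum_Zf_j\le\sum_Zc\le Q_0+O(\omega).$$

The same argument with $j$ in place of 0 gives $Q_0\le Q_j+O(\omega)$.

Consequently, the paths that meet $Z$ more than once have total amount $O(\omega)$, even when counted once for each meeting. The points of $Z$ missed by some mode have total capacity $O(\omega)$. Set aside the paths that meet $Z$ more than once or at such a point. Let $\mu_e$ give each remaining point of $Z$ its capacity.

Doing this for each of the finitely many links proves (8). The bounds on the support follow from those stated before the lemma. Finally, (9) follows from (8) and from (7) with $x=x'$. ∎

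Only the remaining paths are used below, and (6) still holds for them. We call $y^e(x)=(y_0^e(x),\dots,y_{m-1}^e(x))$ the *reading* at $x$.

The readings will be shown to obey the instructions, up to the addition of a common number to all registers. Let $\mathbf 1$ be the all-ones vector and $\mathbf e_p$ the $p$th unit vector. The *error* of a pair of readings $(y,y')$ at a vertex of the main line is defined as follows.

1) At SHIFT$(p,q)$, it is the distance of $y'-y$ from the span of $\mathbf 1$ and $\mathbf e_p+\mathbf e_q$.
2) At the split and the merge, it is the distance of $y'-y$ from the span of $\mathbf 1$.
3) At TEST$(i,j,\tau)$, it is the latter distance plus $|y_i-y_j-\tau|$.

A mode *passes* a vertex if it pairs the incoming links with the outgoing ones. Every vertex of the main line is passed by some mode.

**Lemma 4:** Let mode $i$ pass a vertex $o$ of the main line. For each of its paths from an incoming link $e$ to an outgoing link $e'$, take the error of the readings at $x_e(P)$ and $x_{e'}(P)$. The sum of these errors, weighted by $w(P)$, is $O(\omega)$.

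*Proof:* Write $x,x'$ for the two crossing points. For any passing mode $j$, put

$$\Delta_j=L+\tilde y_j^{e'}(x')-y_j^e(x).$$

Price rule 1) gives $\Delta_j\le\delta(x,x')$. On a path of mode $i$ we have $\delta(x,x')\le\Delta_i+\varepsilon(P)$, just as in (7). Hence $\Delta_j-\Delta_i\le\varepsilon(P)$ on paths of mode $i$, and likewise $\Delta_j-\Delta_i\ge-\varepsilon(P)$ on paths of mode $j$.

Now $\Delta_j-\Delta_i$ is a function of $(e,x)$ plus a function of $(e',x')$. By (8), its weighted sums over the two modes differ by $O(\omega)$. Over mode $i$, then, its positive part sums to $O(\omega)$ and its total is at least $-O(\omega)$. Thus $\sum w(P)|\Delta_j-\Delta_i|=O(\omega)$.

With (9), this says that all passing registers change by the same amount, with total error $O(\omega)$. This settles the split and the merge.

At TEST$(j,n,\tau)$, price rule 2) gives $y_j^e-\tilde y_n^e\ge\tau$ and $y_n^e-\tilde y_j^e\ge-\tau$. Therefore

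$$|y_j^e-y_n^e-\tau|\le(y_j^e-\tilde y_j^e)+(y_n^e-\tilde y_n^e),$$

and (8) and (9) settle this case.

At SHIFT$(p,q)$ it remains to show that $y_p-y_q$ is preserved. Let $t_1$ be the leaf on $Y$, and let $t_2$ be the near leaf at the first vertex of the connector. Put $u=\delta(t_1,\cdot)$ and $v=\delta(t_2,\cdot)$. The pairings give

$$B_p(I)=A_q(O)=\{t_1\},\qquad B_q(I)=A_p(O)=\{t_2\}.$$

Both $\tilde y_p^I-\tilde y_q^I$ and $y_p^O-y_q^O$ are thus equal to $v-u+\rho(t_1,o)-\rho(t_2,o)$. By (9), it suffices to prove that

$$X=\sum w(P)\,\big|(u-v)(x_O(P))-(u-v)(x_I(P))\big|=O(\omega),$$

where the sum is over the passing paths of mode $i$. We may assume there is at least one such path. Then $v(t_1)=O(1)$, and $u,v$ are $O(1)$ at the crossing points on $I$, $O$ and $J$, since each of these points lies on an undiscarded path of every mode.

Let $U$ consist of the points that $\pi$ sends into $Y$ or within $L/4$ of $o$, together with the points over $I$, $O$ and $J$ for which $\zeta$ lies on the side of $\theta$ toward $o$. Each path meets each of its cut-sets $Z$ only once. So a path whose route contains $o$ meets $U$ precisely in the part between its two crossing points, or between one crossing point and $t_1$. Other paths miss $U$.

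By (6), the volume $W_U=\int_Uc$ may be evaluated along the paths of any one mode, with error $O(\omega)$. The same is true of $\int_Uc\,|u'\pm v'|$, where the primes denote derivatives along branches. Write $u_I=\int u\,d\mu_I$, and similarly for the other functions and links. We omit terms $O(\omega)$ from the next three displays.

The paths of modes $p$ and $q$ through $o$ are shortest paths from $t_1$ or $t_2$, up to their excess. They give, respectively,

$$W_U\le u_I+v_O-v_J,\qquad W_U\le v_I-v_J+u_O .$$

The variation of $u+v$ along the paths of mode $q$ gives

$$\int_Uc\,|u'+v'|\ \ge\ (u+v)_I-(u+v)_J+(u+v)_O-v(t_1)|\mu_O| .$$

The variation of $u-v$ along the paths of mode $i$ gives

$$\int_Uc\,|u'-v'|\ \ge\ (u-v)_J+v(t_1)|\mu_J|+X .$$

The total masses $|\mu_O|$ and $|\mu_J|$ differ by $O(\omega)$, because mode $p$ pairs $J$ with $O$. Also, $|u'+v'|+|u'-v'|\le2$. Adding the last two inequalities and comparing with the sum of the first two, we obtain $X\le O(\omega)$. ∎

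The assumption that (3) is false enters through the function

$$V(z,h)=h+\sup_M\beta\cdot Mz ,$$

where $M$ ranges over all finite products. Since the matrices contract, the supremum is nonnegative and is a Lipschitz function of $z$. It vanishes at $z=0$ and, by our assumption, at $z=\alpha$. Hence none of the five kinds of operation increases $V$, and SPEND decreases it by $s$. We regard $V$ as a function of a reading through its data.

Consider an arm or the trunk, with successive links $e_0,\dots,e_n$. The vanishing of all errors for a sequence of readings $y^{(0)},\dots,y^{(n)}$ is a homogeneous linear system in these readings, $\alpha$ and $s$. On subtracting the accumulated multiples of $\mathbf 1$, any solution becomes a run of the program. By Lemma 1, the system implies that the final data are the image of the initial data.

The discrepancy between the final data and that image is therefore a fixed linear combination of the left sides of the system. So there is a constant $K$, independent of $\alpha$, such that for arbitrary readings

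$$V(y^{(n)})-K\sum_{r=1}^n\operatorname{error}_r\big(y^{(r-1)},y^{(r)}\big)\ \le\ V(y^{(0)})-s\chi . \tag{10}$$

Here $\chi=1$ for the SPEND arm and $\chi=0$ otherwise.

On the cube $[-20,20]^m$, define $V_n=V$ and

$$V_{r-1}(y)=\max_{y'}\big[V_r(y')-K\operatorname{error}_r(y,y')\big].$$

These functions are $O(1)$, and (10) gives $V_0\le V-s\chi$. Evaluating them at the readings, and using Lemma 4 and (8), we find

$$\int V_r\,d\mu_{e_r}\le\int V_{r-1}\,d\mu_{e_{r-1}}+O(\omega).$$

Hence

$$\int V\,d\mu_{e_n}\ \le\ \int V\,d\mu_{e_0}-s\chi\,|\mu_{e_0}|+O(\omega). \tag{11}$$

At the split and at the merge, Lemma 4 shows that the total integrals of $V$ over the incoming and the outgoing links differ by $O(\omega)$. When (11) is summed over the trunk and all the arms, the integrals therefore cancel up to $O(\omega)$. Since $s$ is fixed, the first link of the SPEND arm has $|\mu_{e_0}|=O(\omega)$.

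By (8), consecutive links of that arm have masses differing by $O(\omega)$, so $|\mu_{e^*}|=O(\omega)$. Only one route of mode 0 ends at $t^*$, and it uses $e^*$. Allowing for the paths discarded or set aside, we conclude that $b^*\le K'\omega$, for a constant $K'$ depending only on the fixed construction.

Fix $\kappa\le1/K'$. Then (5) is at most $mW$ for all admissible lengths, which proves (4). The proof of the theorem is complete.

We have not estimated $k$, and the least number of terminals for which the theorem holds is left open. So is the decidability of a related question, whether prescribed lower bounds on the cuts guarantee a single prescribed matrix of demands. Note that the invalid inequalities can be enumerated, by trying all networks with rational capacities. Every sound, effectively axiomatized theory therefore leaves some valid instance of (4) unproved.

Two further problems can be settled by reduction to the theorem. In both, $k$ and the coefficients $a_S$ are those constructed above. The first asks for a small substitute for a network when only one table of prices is of interest.

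**Corollary 1:** There is no computable function $n(d)$ such that every network with $k$ terminals can be replaced by one with at most $n(d)$ nodes having the same values $C(S)$ and the same value $F(d)$.

*Proof:* For networks of bounded size, the validity of (1) is a first-order statement about finitely many real capacities, and so is decidable. Such a function would thus decide validity in general. ∎

The second problem is geometric. The connection between flow problems and Lipschitz extension has been studied by Makarychev and Makarychev.¹¹

**Corollary 2:** No algorithm decides whether a given map from $k$ rational points of $\ell_\infty^k$ to rational points of $\ell_1^{2^k}$ extends to a 1-Lipschitz map on all of $\ell_\infty^k$.

*Proof:* Place terminal $t$ at the point $d(t,\cdot)$. This is an isometric embedding, since $d$ is a metric. Send $t$ to the vector whose coordinate $S$ is $a_S$ if $t\in S$, and $0$ otherwise. We show that an extension exists exactly when (1) is valid.

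Suppose an extension exists. Given admissible lengths on a network, extend the embedding of $T$, one coordinate at a time, to a 1-Lipschitz map of all the nodes into $\ell_\infty^k$. Compose it with the given extension. Slicing each coordinate into level sets shows that the volume is at least $\sum a_SC(S)$, which proves (1).

Conversely, suppose (1) is valid. Take any finite subset of $\ell_\infty^k$ containing $T$, and put any capacities $c$ on its pairs. Let $g$ range over the extensions to this subset with values in the box $\prod_S[0,a_S]$. Then

$$\min_g\sum c(x,x')\,\|g(x)-g(x')\|_1=\sum_Sa_SC(S)\le F(d)\le\sum c(x,x')\,\|x-x'\|_\infty .$$

By the minimax theorem, a single $g$ is 1-Lipschitz on all pairs of the finite subset. Compactness gives an extension to the whole space. ∎

---

¹ P. Elias, A. Feinstein and C. E. Shannon, "A note on the maximum flow through a network," *IRE Trans. Inform. Theory*, vol. 2, 1956; L. R. Ford, Jr. and D. R. Fulkerson, "Maximal flow through a network," *Canad. J. Math.*, vol. 8, 1956.

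² T. C. Hu, "Multi-commodity network flows," *Operations Res.*, vol. 11, 1963. His device of sums and differences is used both in (2) and in Lemma 4.

³ L. Lovász, "On some connectivity properties of Eulerian graphs," *Acta Math. Acad. Sci. Hungar.*, vol. 28, 1976; B. V. Cherkassky, *Ekonomika i Matematicheskie Metody*, vol. 13, 1977; A. V. Karzanov and M. V. Lomonosov, "Systems of flows in undirected networks," Institute for System Studies, Moscow, 1978.

⁴ T. Hagerup, J. Katajainen, N. Nishimura and P. Ragde, "Characterizing multiterminal flow networks and computing flows in networks of small treewidth," *J. Comput. System Sci.*, vol. 57, 1998. For the resulting cone of cut functions, see N. Bao *et al.*, "The holographic entropy cone," arXiv:1505.07839; D. Avis and S. Hernández-Cuenca, arXiv:2102.07535; and Y. Chen and Z. Tan, arXiv:2310.11367.

⁵ R. Krauthgamer and R. Mosenzon, "Exact flow sparsification requires unbounded size," *Proc. SODA*, 2023.

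⁶ A. V. Karzanov, "Metrics with finite sets of primitive extensions," *Ann. Combin.*, vol. 2, 1998; H. Hirai, "Tight spans of distances and the dual fractionality of undirected multiflow problems," *J. Combin. Theory Ser. B*, vol. 99, 2009.

⁷ A. Itai, "Two-commodity flow," *J. ACM*, vol. 25, 1978.

⁸ C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inform. Theory*, vol. 69, 2023; H. Hatami and S. Norine, "Undecidability of linear inequalities in graph homomorphism densities," *J. Amer. Math. Soc.*, vol. 24, 2011.

⁹ J. E. Hopcroft and J. D. Ullman, *Introduction to Automata Theory, Languages, and Computation*, Addison-Wesley, 1979, Sec. 8.5. In that reduction the input word occurs only in the initial pair.

¹⁰ See, for example, V. D. Blondel and V. Canterini, "Undecidable problems for probabilistic automata of fixed dimension," *Theory Comput. Syst.*, vol. 36, 2003.

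¹¹ K. Makarychev and Y. Makarychev, "Metric extension operators, vertex sparsifiers and Lipschitz extendability," *Proc. FOCS*, 2010.
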